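\documentclass[a4paper,aps,pre,onecolumn,11pt,nofootinbib]{revtex4-2}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\KL}{D_{\mathrm{KL}}}
\newcommand{\LM}{\mathrm{LM}^2}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\re}{Re}

\begin{document}

\title{The Limits of the Discrete Langevin Machine:\\ Macroscopic Errors from Arbitrarily Accurate Neurons}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Stochastic neurons in hardware realize the logistic activation function only approximately. It is shown that a highly accurate activation function does not guarantee accurate macroscopic observables. We consider two-state neurons with analytic, monotone flip rates that are silenced by strong inhibition. If the activation function is close to the logistic one but is not a shifted and rescaled logistic function, there are dense symmetric networks with bounded input in which a population average is wrong by an amount that does not shrink with the activation error. This includes the sign-dependent discrete Langevin machine at every small $\epsilon>0$. On finite-range lattices with bounded input and rates, in contrast, the relative entropy per neuron vanishes with the activation error, uniformly in the volume and at every fixed positive temperature.
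\end{abstract}
\maketitle

\section{Introduction}

Networks of stochastic neurons offer a physical way to sample Boltzmann distributions, and neuromorphic hardware is a natural platform for them~\cite{Buesing,Petrovici}. Such a device is of interest mainly for systems too large to be checked by other means. One therefore wants to infer the accuracy of the network from the accuracy of a single neuron.

Kades and Pawlowski introduced the sign-dependent discrete Langevin machine ($\LM$) with this aim~\cite{KP}. Its neurons combine Gaussian noise, a threshold and a self-interaction. Their activation function tends to the logistic function as a parameter $\epsilon$ tends to zero, so that observables can be extrapolated. The authors confirmed this on small networks and lattices. They left open what very small activation errors do to larger and more complex systems, and whether single-neuron results carry over to general interacting networks.

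Existing stability results need further assumptions on the target distribution. Cubitt \emph{et al.} assume rapid mixing~\cite{Cubitt}. Crawford and De Roeck prove stability of uniqueness for the Ising ferromagnet~\cite{CDR}. Gissler, Saremi and Bach bound the bias of other discrete Langevin algorithms under conditions of Dobrushin type~\cite{GSB}. The closest result is due to Lin, Smith and Zhao~\cite{LSZ}. They bound the relative entropy by the sum of the squared update errors times an entropy factorization constant, which is independent of the size under strong spatial mixing. Without such assumptions one might still expect that an activation error $\delta$ acts like a change of the couplings by $O(\delta)$, as the step size does in Langevin simulations of lattice fields~\cite{Batrouni}. Phase boundaries would move slightly, and the excess free energy per neuron would be small.

In the present work we show that this expectation is false. Let $\pi$ be the Boltzmann distribution of $N$ neurons and $\mu_\epsilon$ the stationary distribution of the $\LM$. For a suitable fixed bound on the total input of each neuron we prove
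\begin{equation}\label{eq:main}
\liminf_{\epsilon\to0}\ \sup_{\text{all networks}}\frac{\KL(\mu_\epsilon\|\pi)}{N}>0\,,
\qquad
\lim_{\epsilon\to0}\ \sup_{\text{lattice networks}}\frac{\KL(\mu_\epsilon\|\pi)}{N}=0\,.
\end{equation}
The lattices have a fixed dimension and interaction range, and otherwise arbitrary couplings within the input bound.

The first statement is the main result. It holds for a whole class of nearly logistic neurons, and the error is visible in a linear population average. The networks are dense and are constructed for the given neuron model. The mechanism is mechanical. Two coupled non-logistic neurons respond non-reciprocally to their inputs, although their weight is symmetric. A population of such pairs acts as a weak motor. A train of gears, also made of neurons, multiplies its torque until a macroscopic order parameter is turned away from equilibrium.

Several ingredients are borrowed. Rotation caused by explicitly asymmetric couplings is familiar from non-reciprocal Ising models~\cite{Avni}. Our Lyapunov function modifies that of Hopfield~\cite{Hopfield}. The gear potential is a rotationally symmetric relative of Nesterov's Chebyshev--Rosenbrock function~\cite{Jarre}, and we realize it by a ridge representation as in~\cite{Funahashi}. The lattice result makes Holley's free energy argument~\cite{Holley} quantitative; see also~\cite{LMRRW,LSZ}.

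Section~\ref{sec:model} fixes the setting. The main theorem is proved in Section~\ref{sec:main} and the lattice bound in Section~\ref{sec:lattice}. Section~\ref{sec:size} determines how small a failing network can be if the weights may grow slowly. Section~\ref{sec:concl} contains the conclusions, and technical derivations are collected in the appendices.

\section{Networks of Two-State Neurons}\label{sec:model}

A \emph{network} consists of symmetric weights $W_{ij}$ with $W_{ii}=0$ and biases $b_i$. For $z\in\{0,1\}^N$ we put
\begin{equation}
E(z)=-\sum_{i<j}W_{ij}z_iz_j-\sum_ib_iz_i\,,\qquad \pi\propto \ee^{-E}\,,\qquad h_i=\sum_jW_{ij}z_j+b_i\,.
\end{equation}
The \emph{load} of the network is $\max_i(\sum_j|W_{ij}|+|b_i|)$. It bounds every input that can occur.

A \emph{neuron model} is a pair of positive real-analytic functions $r_\pm$ on $\mathbb R$, where $r_+$ is nondecreasing, $r_-$ is nonincreasing, and $r_+(h)\to0$ as $h\to-\infty$. Neuron $i$ switches on at rate $r_+(h_i)$ and off at rate $r_-(h_i)$. The stationary distribution is denoted by $\mu$. Random sequential updates with flip probabilities proportional to $r_\pm$ give the same $\mu$. The activation function and its log-odds are
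\begin{equation}
f=\frac{r_+}{r_++r_-}\,,\qquad g=\log\frac{r_+}{r_-}\,.
\end{equation}
Both are strictly increasing. With $\sigma(h)=(1+\ee^{-h})^{-1}$, we call the model \emph{$(B,\delta,\Lambda)$-accurate} if
\begin{equation}
|f-\sigma|+|f'-\sigma'|\le\delta\quad\text{and}\quad\Lambda^{-1}\le r_\pm\le\Lambda\qquad\text{on }[-B,B]\,.
\end{equation}
If $g$ is affine, then $\mu$ is a Boltzmann distribution with rescaled parameters. In that case $\KL(\mu\|\pi)\le N\sup_{|h|\le B}|g(h)-h|$ for every network of load at most $B$.

In the $\LM$ with Gaussian noise~\cite{KP}, the self-interaction can be absorbed into the rates,
\begin{equation}\label{eq:LM}
r_\pm(h)=\frac{\Phi\big(-\epsilon^{-1/2}\pm\sqrt\epsilon\,h/(2\lambda_\epsilon)\big)}{\Phi(-\epsilon^{-1/2})}\,,\qquad
\lambda_\epsilon=\frac{\sqrt\epsilon\,\Phi'(-\epsilon^{-1/2})}{\Phi(-\epsilon^{-1/2})}\,,
\end{equation}
where $\Phi$ is the standard normal distribution function. Appendix~\ref{app:LM} shows that, as $\epsilon\to0$ and uniformly for $|h|\le\epsilon^{-1/4}$,
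\begin{equation}\label{eq:LMexp}
\log r_\pm(h)=\pm\frac h2+O(\epsilon h^2)\,,\qquad g(h)=h+(1+o(1))\frac{\epsilon^3h^3}{12}\,,\qquad g'(h)=1+O(\epsilon^3h^2)\,.
\end{equation}
For any $B,\delta>0$ and all small $\epsilon$, the $\LM$ is thus $(B,\delta,2\ee^{B/2})$-accurate, and its $g$ is not affine.

\section{Macroscopic Errors at Bounded Load}\label{sec:main}

\begin{theorem}\label{thm:main}
There are absolute constants $B,\delta_0>0$, and for every $\Lambda$ there are constants $c,c'>0$, with the following property. Take any $(B,\delta_0,\Lambda)$-accurate neuron model whose $g$ is not affine. For all sufficiently large $N$ there are a network of $N$ neurons with load at most $B$ and an observable $O=\mathrm{const}+N^{-1}\sum_ia_iz_i$ with $|a_i|\le1$ such that
\begin{equation}
\pi(|O|\ge c)\le \ee^{-c'N}\,,\qquad \mu(O\ge4c)\ge0.9\,,\qquad \langle O\rangle_\mu-\langle O\rangle_\pi\ge c\,.
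\end{equation}
In particular, $\KL(\mu\|\pi)\ge0.9\,c'N-\log2$.
\end{theorem}

The network and the required size depend on the neuron model, but $c$ and $c'$ depend only on $\Lambda$. This gives the first half of~\eqref{eq:main}. If one writes $\mu\propto\ee^{-E_{\mathrm{eff}}}$, the oscillation of $E_{\mathrm{eff}}-E$ is at least $\KL(\mu\|\pi)$. No small correction of the energy per neuron can therefore account for the error.

The proof fixes its parameters in the following order. First come small absolute constants $u$ and $\gamma$, which determine $B$ and $\delta_0$. Next comes a small $\eta>0$ that depends on $\Lambda$. Then the number $k$ of gears is taken large, depending on the neuron model. Finally the population size $M$ tends to infinity. Constants $C$ depend only on $\Lambda$. Constants $C'$ may depend on the neuron model, but not on $k$. The symbol $o(\cdot)$ refers to $k\to\infty$.

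\subsection{A motor made of two neurons}

Consider two neurons with weight $J$ and biases $\beta_1,\beta_2$. Let $p_1,p_2$ be their stationary activities and $\chi_{ab}=\partial p_a/\partial\beta_b$.

\begin{lemma}\label{lem:motor}
If $g$ is not affine, then $\chi_{21}>\chi_{12}$ for some $(J,\beta_1,\beta_2)\in(-1,1)^3$.
\end{lemma}

\begin{proof}
The neurons can be exchanged, so it suffices to exclude $\chi_{12}=\chi_{21}$ on the whole cube. By analyticity this identity would hold on $\mathbb R^3$. The form $p_1d\beta_1+p_2d\beta_2$ would then be closed for every $J$.

As $J\to-\infty$, the rates into the state $(1,1)$ vanish and the rates out of it stay bounded below. Its probability and the flux through it tend to zero. The other three states form a path, so
\[
p_a\to\frac{\ee^{g(\beta_a)}}{1+\ee^{g(\beta_1)}+\ee^{g(\beta_2)}}\,.
\]
The limiting form is closed, by bounded convergence on boundaries of rectangles. This means $p_1p_2\,g'(\beta_2)=p_1p_2\,g'(\beta_1)$ for all $\beta_1,\beta_2$, so $g$ is affine.
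\end{proof}

We fix such a pair and denote its activities by $\bar p_1,\bar p_2$.

\subsection{A train of gears}

We identify $\mathbb C$ with $\mathbb R^2$ and write $x\cdot y=\re(\bar xy)$. The gear ratio is $n=200$, and gear $j$ has size $w_j=100^{-j}$. Hence $n^jw_j=2^j$.

Choose smooth compactly supported functions $\zeta:[0,\infty)\to[0,1]$ and $\xi:[0,\infty)\to[0,3]$. We require $\zeta=0$ on $[0,\frac14]$, $\zeta=1$ on $[\frac12,2]$ and $|\zeta'|\le5$, as well as $\xi(r)=r$ on $[0,2]$ and $|\xi'|\le1$. The ideal coupling of two gears $X=(y,x)\in\mathbb C^2$ is the smooth function
\begin{equation}
\varphi(y,x)=-\zeta(|y|)\,\xi(|x|)\cos(\arg x-n\arg y)\,.
\end{equation}
It is invariant under the rotations
\begin{equation}\label{eq:rot}
(y,x)\mapsto(\ee^{\ii\alpha}y,\ee^{\ii n\alpha}x)\,.
\end{equation}
Let $U'=f-\frac12$. Given $A>0$ and a positive measure $\nu(dv,db)$ on $\mathbb C^2\times\mathbb R$, populations of neurons will produce the coupling
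\begin{equation}\label{eq:H}
H(X)=\frac A2|X|^2-\int\big[U(v\cdot X+b)-U(b)\big]\,d\nu\,.
\end{equation}

\begin{lemma}\label{lem:gear}
For every $\gamma>0$ there are $A>0$, a finite compactly supported positive measure $\nu$ invariant under~\eqref{eq:rot}, and a function $q\ge0$ that vanishes for $|X|\le3$, such that for $f=\sigma$
\begin{equation}\label{eq:approx}
|\nabla H(X)-\nabla\varphi(X)-q(X)X|\le\gamma\quad\text{for all }X\,,\qquad
\|\nabla^2H-\nabla^2\varphi\|\le\gamma\quad\text{for }|X|\le3\,.
\end{equation}
\end{lemma}

The proof is in Appendix~\ref{app:gear}. We apply the lemma with $\gamma/2$ and set $R=4+2\int|v|\,d\nu$. We choose $B$ larger than $2R|v|+|b|$ on the support of $\nu$ and larger than the load bound found below, which depends only on $\nu$. For small $\delta_0\le\frac12$, every $(B,\delta_0,\Lambda)$-accurate model then satisfies~\eqref{eq:approx} for $|X|\le2R$. For each of them, the symmetry~\eqref{eq:rot} of $H$ is exact.

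For $x=(x_0,\dots,x_k)$ with $|x_j|\le R$, the potential of the train is
\begin{equation}
V(x)=\frac12|x_0-1|^2+\sum_{j=1}^kw_j\Big[\frac12|x_j|^2+\frac12+H(x_{j-1},x_j)\Big]\,.
\end{equation}
The largest gear $x_0$ is the output, and the motor will act on $x_k$. Write $\partial_j$ for the gradient in $x_j$, and let $\rho_j=|\partial_jV|/w_j$ be the residual force per unit size. The torques per unit size are $\tau_0=\im x_0$, $\tau_j=(\ii x_j)\cdot\partial_xH(x_{j-1},x_j)$ for $1\le j\le k$, and $\tau_{k+1}=0$. The symmetry gives $(\ii y)\cdot\partial_yH=-n(\ii x)\cdot\partial_xH$, and therefore
\begin{equation}\label{eq:noether}
\tau_j-2\tau_{j+1}=\frac{(\ii x_j)\cdot\partial_jV}{w_j}\,,\qquad
\im x_0=\sum_{j=0}^kn^j\,(\ii x_j)\cdot\partial_jV\,.
\end{equation}
A torque on the last gear thus reaches the output multiplied by $n^k$, although each gear is only accurate to within $\gamma$.

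Put $T_0=1$ and $T_j=(x_{j-1}/|x_{j-1}|)^n$. The next lemma is proved in Appendix~\ref{app:lock}.

\begin{lemma}\label{lem:lock}
There is an absolute constant $0<u\le1/100$ such that the following holds for $\gamma\le u$.

(i) Let $\gamma\le\kappa\le u$. If $|\im x_0|\le\kappa$ and $\rho_i\le\kappa/2$ for all $i\le\min(j+1,k)$, then $|x_i-T_i|\le15\kappa$ for all $i\le j$.

(ii) Among all $x$ with $|\im x_0|\le u$ and $\max_i\rho_i\le\bar\rho\le u/2$, the amplitude $|x_k|$ varies by at most $C(\bar\rho+k2^{-k})$.
\end{lemma}

We call gear $j$ \emph{locked} if $|x_j-T_j|\le15u$.

Integrating~\eqref{eq:approx} along rays gives $H\ge\varphi-\gamma|X|$, and $H\le\varphi+3\gamma$ for $|X|\le3$. Since $\varphi(y,x)\ge-|x|$, there is an absolute constant $C_0$, independent of $\gamma$, such that
\begin{equation}\label{eq:Vbounds}
V\ge\frac14|x_0-1|^2-C_0\gamma\,,\qquad V\le C_0\gamma\quad\text{if }|x_j-T_j|\le15\gamma\text{ for all }j\,.
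\end{equation}
We fix $\gamma\le u$ with $C_0\gamma\le u^2/32$.

\subsection{The network}

Replace $\nu$ by a finite sum of atoms in its support, with rational masses. We do this so finely that $\int d\nu$, $\int|v|\,d\nu$, $H$ and $\nabla H$ change by at most $n^{-k}$ for $|X|\le2R$, both for $f$ and for $\sigma$. The symbol $V$ continues to denote the exactly symmetric potential.

Each $j\in\{1,\dots,k\}$ and each atom $(v,b)$ define a population $a$. It has bias $b_a=b$ and a vector $v_a\in\mathbb C^{k+1}$ that equals $v$ in the slots $j-1,j$ and vanishes elsewhere. It contains $M\omega_a$ neurons, where $\omega_a$ is $w_j$ times the mass of the atom. Its fraction of active neurons is $m_a$. The gear variables are defined by
\begin{equation}\label{eq:x}
Q_jx_j=\delta_{j0}+\sum_a\omega_av_{a,j}\big(m_a-\tfrac12\big)\,,\qquad
Q_j=w_j+A\big(w_j\mathbf 1_{j\ge1}+w_{j+1}\mathbf 1_{j<k}\big)\,.
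\end{equation}
They always satisfy $|x_j|\le R-1$.

For each direction $e\in\{1,\ii\}$ we add $Mw_k$ copies of the pair of Lemma~\ref{lem:motor}. Let $P_e$ be their empirical distribution on $\{0,1\}^2$ and $p_{e,1},p_{e,2}$ their mean activities. The force of the motor is
\begin{equation}
Y=s\sum_{e\in\{1,\ii\}}\big[e\,(p_{e,1}-\bar p_1)+\ii e\,(p_{e,2}-\bar p_2)\big]\,,\qquad |Y|\le4s\,.
\end{equation}
The coupling $s>0$ is fixed by
\begin{equation}\label{eq:t}
t:=s^2(\chi_{21}-\chi_{12})=\eta\,2^{-k}\,,
\end{equation}
so that $s=o(1)$. The energy of the network is given by
\begin{equation}\label{eq:energy}
-E=M\Big[\frac12\sum_jQ_j|x_j|^2+\sum_a\omega_ab_am_a+w_k\,x_k\cdot Y\Big]+\sum_{\text{pairs}}\big(Jzz'+\beta_1z+\beta_2z'\big)\,.
\end{equation}
This is a quadratic polynomial in the neuron states. Using $z_i^2=z_i$ and dropping a constant, it defines a network.

The weight between neurons of populations $a$ and $a'$ is $M^{-1}\sum_jv_{a,j}\cdot v_{a',j}/Q_j$. The weight between a neuron of population $a$ and a motor neuron has modulus at most $s|v_{a,k}|/(MQ_k)$. We have $Q_j\ge w_j$, and the populations that touch slot $j$ have total mass $O(w_j)$. For $s\le\frac14$ the load is therefore bounded in terms of $\nu$ alone.

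\subsection{Dissipation in the stationary state}

Up to $O(1/M)$, the input of population $a$ is $h_a=v_a\cdot x'+b_a$, where
\[
x'_j=x_j+\delta_{jk}\frac{w_k}{Q_k}Y\,.
\]
The biases of a pair with direction $e$ are shifted by $s\,e\cdot x_k$ and $s\,(\ii e)\cdot x_k$. The variables $(m_a,P_e)$ form a Markov chain. As $M\to\infty$, its generator converges uniformly on smooth functions to differentiation along the vector field
\begin{equation}\label{eq:flow}
\dot m_a=(r_++r_-)(h_a)\,\big(f(h_a)-m_a\big)\,,\qquad \dot P_e=P_e\mathsf L_e\,.
\end{equation}
Here $\mathsf L_e$ is the generator of one pair with the shifted biases.

Let $\mathbb P$ be any weak limit point of the stationary laws, with expectation $\E$. Then
\begin{equation}\label{eq:stat}
\E\,\dot\Psi=0\qquad\text{for every }C^1\text{ function }\Psi\,.
\end{equation}
This is the only property of $\mathbb P$ that we use. Outside $f([-B,B])$, the velocity $\dot m_a$ points strictly towards this interval. Hence~\eqref{eq:stat} gives $m_a\in f([-B,B])$ almost surely.

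Let $S(m)=\sup_h[(m-\frac12)h-U(h)]$, so that $S'=f^{-1}$. The Hopfield function of the gears and their dissipation are
\begin{align}
\cF&=\sum_a\omega_a\big[S(m_a)-b_a(m_a-\tfrac12)\big]-\frac12\sum_jQ_j|x_j|^2+\mathrm{const}\,,\\
\cD&=\sum_a\omega_a\big(h_a-f^{-1}(m_a)\big)\dot m_a\,.
\end{align}
Differentiation gives
\begin{equation}\label{eq:Fdot}
\dot\cF=-\cD+w_k\,Y\cdot\dot x_k\,.
\end{equation}
By~\eqref{eq:x}, the constant in $\cF$ can be chosen so that
\begin{equation}\label{eq:FV}
\cF=V(x)+\sum_a\omega_a\int_{f^{-1}(m_a)}^{v_a\cdot x+b_a}\big(f(h)-m_a\big)\,dh+O(n^{-k})\,.
\end{equation}
Each integral is nonnegative and at most $2B|f(v_a\cdot x+b_a)-m_a|$. In the same way,
\begin{equation}\label{eq:gradV}
\partial_jV(x')=\sum_a\omega_av_{a,j}\big(m_a-f(h_a)\big)+\delta_{jk}w_kY+O(w_jn^{-k})\,.
\end{equation}
Since $f'\le1$ on $[-B,B]$, we have $\sum_a\omega_a(f(h_a)-m_a)^2\le\Lambda\cD$. By the Cauchy--Schwarz inequality, the sum in~\eqref{eq:gradV} has modulus at most $C\sqrt{w_j\cD}$, and
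\begin{equation}\label{eq:CS}
|\dot x_j|\le C\sqrt{\cD/w_j}\,,\qquad \rho_j(x)\le C\big(\sqrt{\cD/w_j}+s+n^{-k}\big)\,.
\end{equation}

We now compute the force of the motor. Equations~\eqref{eq:stat} and~\eqref{eq:Fdot} give $\E\cD\le4sw_k\E|\dot x_k|$. With~\eqref{eq:CS} this yields $\E|\dot x_k|^2\le Cs^2$.

Let $d_e$ be the difference between $P_e$ and the stationary law of $\mathsf L_e$. Then $|\dot d_e-d_e\mathsf L_e|\le C's|\dot x_k|$. On vectors with zero sum, the unshifted generator has a strict quadratic Lyapunov function, and this remains one for small $s$. Inserting it into~\eqref{eq:stat} gives
\[
\E|d_e|^2\le C's^2\,\E|\dot x_k|^2\le C's^4\,.
\]
Expand the stationary activities of the pairs to first order in $s$, and use $\sum_ee\,(e\cdot x)=\sum_e\ii e\,((\ii e)\cdot x)=x$. With $t'=s^2(\chi_{11}+\chi_{22})$ one finds
\begin{equation}\label{eq:Y}
Y=(t'+\ii t)\,x_k+Z\,,\qquad |Z|\le C'\Big(s\sum_e|d_e|+s^3\Big)\,,\qquad \E|Z|^2\le C's^6=o(t^2)\,.
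\end{equation}
The term $t'x_k\cdot\dot x_k$ is a total derivative. Hence $\E\cD=w_k\E[(\ii tx_k+Z)\cdot\dot x_k]$, and~\eqref{eq:CS} gives, for large $k$,
\begin{equation}\label{eq:Dbound}
\E\cD\le Cw_kt^2\,.
\end{equation}

Call a state \emph{quiet} if $\cD\le w_kt$. Quiet states have probability $1-o(1)$. On them, $\max_j\rho_j=o(1)$ and $\cF=V+o(1)$ hold uniformly. By Lemma~\ref{lem:lock} there is a number $r_*\le2$ such that
\begin{equation}\label{eq:rstar}
|x_k|=r_*+o(1)\qquad\text{uniformly on quiet states with }|\im x_0|\le u\,.
\end{equation}

\subsection{The motor stalls}

The bound~\eqref{eq:Dbound} would still allow the motor to spin while some gear slips. We exclude this with a single-valued function that counts the turns of the motor.

Fix a smooth compactly supported function $\Delta(y,x)$ that equals the principal argument of $x\,(|y|/y)^n$ in a neighborhood of the set $\{\frac12\le|y|\le2,\ |x-(y/|y|)^n|\le\frac12\}$. With $x_{-1}=1$, define
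\begin{equation}
\Theta=\sum_{j=0}^kn^{-j}\Delta(x_{j-1},x_j)\,,\qquad
\cG=\cF-\frac12w_kt'|x_k|^2-\eta\,r_*^2\,\Theta\,.
\end{equation}
The function $\Theta$ is bounded by an absolute constant. For small $\eta$ and large $k$ we thus have $|\cG-\cF|\le u^2/64$. By~\eqref{eq:Fdot} and~\eqref{eq:Y},
\begin{equation}\label{eq:Gdot}
\dot\cG=-\cD+w_kZ\cdot\dot x_k+\Big[w_kt\,(\ii x_k)\cdot\dot x_k-\eta\,r_*^2\,\dot\Theta\Big]\,.
\end{equation}
We estimate the bracket for $|\im x_0|\le u$. Write $\theta_j=\arg x_j$.

If all gears are locked, the sum telescopes to $\dot\Theta=n^{-k}\dot\theta_k$. Since $\eta n^{-k}=w_kt$, the bracket equals $w_kt\,(|x_k|^2-r_*^2)\,\dot\theta_k$.

Otherwise let $j$ be the first gear that is not locked. By Lemma~\ref{lem:lock}(i), $\rho_i>u/2$ for some $i\le j+1$. For large $k$, \eqref{eq:CS} then gives $w_j\le C\cD$. The first $j$ terms of $\dot\Theta$ still telescope, so
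\[
|\dot\Theta|\le C\sum_{i\ge\max(j-1,0)}n^{-i}|\dot x_i|\le C\sqrt{w_j\cD}\le C\cD\,.
\]
Likewise, $w_kt|x_k||\dot x_k|\le C\eta\sqrt{w_k\cD}\le C\eta\cD$. For small $\eta$ the bracket is at most $\cD/2$.

In both cases~\eqref{eq:CS} and Young's inequality give
\begin{equation}\label{eq:Lyap}
\dot\cG\le-\frac{\cD}{4}+Cw_k\Big[|Z|^2+t^2(|x_k|-r_*)^2\Big]\qquad\text{if }|\im x_0|\le u\,.
\end{equation}
By~\eqref{eq:Y} and~\eqref{eq:rstar}, the last bracket has expectation $o(t^2)$ on this set.

Let $\cA$ be the set of quiet states with $|\im x_0|\le\gamma$. Equations~\eqref{eq:Vbounds} and~\eqref{eq:FV}, together with Lemma~\ref{lem:lock}(i) for $\kappa=\gamma$, show that for large $k$
\[
\cA\subset\{\cG\le u^2/16\}\,,\qquad \{\cG\le u^2/8\}\subset\{|\im x_0|\le u\}\,.
\]
Choose a smooth function $\psi$ with $0\le\psi'\le1$, where $\psi'=1$ below $u^2/16$ and $\psi'=0$ above $u^2/8$. Applying~\eqref{eq:stat} to $\psi(\cG)$ and using~\eqref{eq:Lyap}, we obtain
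\begin{equation}\label{eq:stall}
\E[\cD\,\mathbf 1_\cA]=o(w_kt^2)\,.
\end{equation}

\subsection{Displacement of the output}

Insert~\eqref{eq:gradV} into the torque balance~\eqref{eq:noether} at the point $x'$. We have $x'_0=x_0$, $(\ii x_k')\cdot Y=(\ii x_k)\cdot Y$ and $n^kw_kt=\eta$. Therefore
\begin{equation}\label{eq:balance}
\big|\im x_0-\eta|x_k|^2\big|\le C\eta\,\frac{|Z|+\sqrt{\cD/w_k}}{t}+o(1)\,.
\end{equation}
By~\eqref{eq:Y} and~\eqref{eq:Dbound}, $\E(\im x_0)^2\le C\eta^2$ for large $k$. Since $\gamma$ is an absolute constant, it follows that
\[
\mathbb P(\cA^c)\le C\eta^2\,,\qquad \E\big[|\im x_0|\mathbf 1_{\cA^c}\big]\le C\eta^2\,.
\]
On $\cA$ we have $|x_k|^2\ge0.7$, and by~\eqref{eq:stall} the right-hand side of~\eqref{eq:balance} tends to zero in mean square. For small $\eta$ and large $k$, every limit point $\mathbb P$ thus satisfies
\begin{equation}\label{eq:muside}
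\mathbb P(\im x_0>\eta/2)\ge0.95\,,\qquad \E\im x_0\ge\eta/2\,.
\end{equation}
For all large $M$, consequently, $\mu(\im x_0>\eta/2)\ge0.9$ and $\langle\im x_0\rangle_\mu\ge\eta/3$.

It remains to consider $\pi$. Let $\cF_\sigma$ and $V_\sigma$ be the functions $\cF$ and $V$ for $f=\sigma$. Up to a constant, $S$ is then the negative binary entropy. Summing over the motor neurons and using Stirling's formula gives
\[
\pi(m)\propto\exp\big[-M\cF_\sigma(m)+O(Mw_ks)+O_k(\log M)\big]\,.
\]
The discretized version of $V_\sigma$ has a global minimizer $x^*$. Its critical point equation says that $x^*$ is the image of $m_a=\sigma(v_a\cdot x^*+b_a)$ under~\eqref{eq:x}. Hence~\eqref{eq:FV} gives $\cF_\sigma\ge V_\sigma-o(1)$ and $\min\cF_\sigma=\min V_\sigma+o(1)$, where $V_\sigma$ is minimized over $|x_j|\le R$.

Now rotate every $x_j$ by the angle $-n^j\arg x_0$. This lowers $V_\sigma$ by exactly $|x_0|-\re x_0\ge(\im x_0)^2/(2R)$. For large $k$ and $M$ we conclude that
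\begin{equation}
\pi\big(|\im x_0|\ge\eta/8\big)\le\exp\big[-M\eta^2/(256R)\big]\,.
\end{equation}

The admissible $M$ form an arithmetic progression, and the other sizes $N$ are reached by adding a bounded number of isolated neurons. The ratio $N/M$ lies between positive absolute constants. By~\eqref{eq:x}, $O=\im x_0/C_1$ has the required form for an absolute constant $C_1$. Theorem~\ref{thm:main} follows with $c=\eta/(8C_1)$. The bound on $\KL$ follows by restricting both measures to the event $\{O\ge4c\}$ and its complement. \qed

\section{Control of Errors on Lattices}\label{sec:lattice}

On a lattice we can allow arbitrary flip rates $c_i(z)$, which covers mismatch between neurons and crosstalk. Let $z^i$ be $z$ with neuron $i$ flipped. We assume
\begin{equation}\label{eq:defect}
\Lambda^{-1}\le c_i(z)\le\Lambda\,,\qquad\Big|\log\frac{\pi(z)c_i(z)}{\pi(z^i)c_i(z^i)}\Big|\le\delta\le\frac12\,.
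\end{equation}
For a neuron model, the left-hand side of the second condition is $|g(h_i)-h_i|$. At bounded load the $\LM$ has $\delta=O(\epsilon^3)$.

\begin{theorem}\label{thm:lattice}
Let the neurons occupy a box in $\mathbb Z^d$, $d\ge2$, with free or periodic boundary conditions. Assume that the load is at most $B$, that the weights vanish beyond distance $\ell_0$, and that~\eqref{eq:defect} holds. Here $B$ is arbitrary. Then
\begin{equation}
\frac{\KL(\mu\|\pi)}{N}\le\Omega(\delta):=C\Big(\log\frac1\delta\Big)^{-1/(d-1)}\,,
\end{equation}
where $C$ depends only on $d,\ell_0,B$ and $\Lambda$.
\end{theorem}

\begin{proof}
Let $F=\sqrt{\mu/\pi}$. For an edge $\{z,z^i\}$ put $p=\mu(z)c_i(z)$ and $q=\mu(z^i)c_i(z^i)$, and let $a$ be the logarithm in~\eqref{eq:defect}. Testing stationarity against $\log F^2$ gives $\sum(p-q)(\log(p/q)-a)=0$, where the sum runs over all edges.

Let $I=\sum(\sqrt p-\sqrt q)^2$. We have $(p-q)\log(p/q)\ge4(\sqrt p-\sqrt q)^2$ and $\sum(p+q)\le\Lambda N$. Hence $4I\le\delta\sqrt{2\Lambda NI}$. Since $\pi(z)c_i(z)(F(z)-F(z^i))^2=(\sqrt p-\ee^{a/2}\sqrt q)^2$, it follows that
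\begin{equation}\label{eq:dirichlet}
\sum_i\big\langle(F(z^i)-F(z))^2\big\rangle_\pi\le C\delta^2N\,.
\end{equation}

Cut each side of the box into intervals with lengths between $\ell$ and $2\ell$, leaving shorter sides whole. This partitions the box into blocks $K$. Let $\mu_K$ and $\pi_K$ be the conditional laws in $K$ given the other neurons. Deleting the weights between blocks gives a product measure $\tilde\pi=\bigotimes_K\tilde\pi_K$, and tensorization of entropy gives $\KL(\mu\|\tilde\pi)\le\sum_K\langle\KL(\mu_K\|\tilde\pi_K)\rangle_\mu$. The deleted weights have total modulus at most $CN/\ell$. Restoring them on both sides yields
\begin{equation}\label{eq:blocks}
\KL(\mu\|\pi)\le\frac{CN}{\ell}+\sum_K\big\langle\KL(\mu_K\|\pi_K)\big\rangle_\mu=\frac{CN}{\ell}+\sum_K\big\langle\mathrm{Ent}_{\pi_K}F^2\big\rangle_\pi\,.
\end{equation}

Inside a block we use the standard canonical path bound~\cite{Martinelli}. Change $z$ into $z'$ site by site in lexicographic order. Let $y$ be an intermediate configuration and $y'$ the one with the roles of $z$ and $z'$ exchanged. Only weights across the current cut distinguish the two pairs, so $\pi_K(z)\pi_K(z')\le\ee^{C\ell^{d-1}}\pi_K(y)\pi_K(y')$. At each step the map $(z,z')\mapsto(y,y')$ is a bijection. The Cauchy--Schwarz inequality along the path gives
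\[
\mathrm{Var}_{\pi_K}F\le|K|\,\ee^{C\ell^{d-1}}\sum_{i\in K}\big\langle(F(z^i)-F(z))^2\big\rangle_{\pi_K}\,.
\]
Every probability measure with smallest atom $\pi_*$ satisfies $\mathrm{Ent}\,F^2\le\frac{\log(1/\pi_*-1)}{1-2\pi_*}\mathrm{Var}\,F$~\cite{DSC}. For $\pi_K$ this factor is at most $C\ell^d$. Combining these bounds with~\eqref{eq:dirichlet} and~\eqref{eq:blocks},
\[
\frac{\KL(\mu\|\pi)}{N}\le\frac C\ell+\delta^2\,\ee^{C\ell^{d-1}}\,.
\]
For small $\delta$, take the largest $\ell$ with $C\ell^{d-1}\le\log(1/\delta)$. For the remaining $\delta$, take $\ell=1$.
\end{proof}

The theorem controls observables. Let $\mathcal P_N(t)=N^{-1}\log\langle\ee^{tNO}\rangle_\pi$. The variational formula for the relative entropy gives, for every $t>0$,
\begin{equation}
-\frac{\mathcal P_N(-t)+\Omega(\delta)}{t}\le\langle O\rangle_\mu\le\frac{\mathcal P_N(t)+\Omega(\delta)}{t}\,.
\end{equation}
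Suppose that $\mathcal P_N$ converges to a function that is differentiable at $t=0$. Then $\langle O\rangle_\mu$ tends to the equilibrium value as $N\to\infty$ and $\delta\to0$, at any relative speed. An example is the energy density of the two-dimensional Ising model at every positive temperature, including the critical one~\cite{Onsager}.

\section{The Size at Which Errors Set In}\label{sec:size}

Theorem~\ref{thm:main} uses large dense networks. If the weights may grow slowly as $\epsilon\to0$, a discrete version of the gear train fails at the smallest possible order of size.

\begin{theorem}\label{thm:size}
Consider the $\LM$ as $\epsilon\to0$, on networks with load at most $\log^4(1/\epsilon)$.

(i) For fixed $a<3$, the total variation distance between $\mu$ and $\pi$ tends to zero uniformly over networks with $N\le a\log_2(1/\epsilon)$.

(ii) There are networks with $N=(15+o(1))\log_2(1/\epsilon)$ and at most eight synapses per neuron in which the mean activity of one neuron tends to $1$ under $\pi$ and to $0$ under $\mu$.
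\end{theorem}

Part (i) is the classical entrywise perturbation bound~\cite{OCinneide}. By~\eqref{eq:LMexp}, the rates are within factors $\ee^{\pm\delta/2}$ of rates reversible for $\pi$, with $\delta=\epsilon^3\log^{12}(1/\epsilon)$. The Markov chain tree theorem expresses stationary weights as sums of products of $2^N-1$ rates. Hence $|\log(\mu/\pi)|\le2^N\delta\to0$.

Part (ii) is proved in Appendix~\ref{app:size}. As in Bennett's Brownian computers~\cite{Bennett}, a weak bias drives the system along a very long corridor of states.

\section{Conclusions and Outlook}\label{sec:concl}

For two-state neurons, the accuracy of the activation function alone does not control the observables of large networks, even at bounded load. Within the class of Theorem~\ref{thm:main} there is a sharp alternative. Either the log-odds are exactly affine and the relative entropy per neuron is small on all networks of load at most $B$, or it exceeds a fixed constant on some of them. In particular, no positive value of $\epsilon$ is small enough for all such networks.

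On lattices of fixed range the situation is favorable. At bounded load, the extrapolation proposed in~\cite{KP} commutes with the thermodynamic limit for every observable whose conjugate field does not sit at a first-order transition.

Several questions remain open. We have not shown that the failure occurs when both the degree and the load are bounded independently of $\epsilon$. We do not know whether the logarithmic rate in Theorem~\ref{thm:lattice} is optimal. Finally, the proofs do not cover continuous membrane potentials, refractory periods or nontrivial postsynaptic kernels. For such neurons, the asymmetry $\chi_{21}-\chi_{12}$ of a coupled pair is still measurable, and it is a natural quantity to calibrate together with the activation function.

\appendix

\section{Rates of the Langevin machine}\label{app:LM}

Let $L=\log\Phi$. From $\Phi(-y)=\Phi'(y)\int_0^\infty\ee^{-ys-s^2/2}ds$ we see that $L''(-y)+1$ and $L'''(-y)$ are the second and third cumulants of the law proportional to $\ee^{-ys-s^2/2}$ on $s>0$. As $y\to\infty$, the variable $ys$ converges with all moments to a standard exponential variable. Hence $\lambda_\epsilon\to1$, $L''(-y)\to-1$ and $L'''(-y)\sim2y^{-3}$.

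The definition of $\lambda_\epsilon$ gives $(\log r_\pm)'(0)=\pm\frac12$. Uniformly for $|h|\le\epsilon^{-1/4}$ we obtain $(\log r_\pm)''=O(\epsilon)$ and $g'''\sim2(\sqrt\epsilon/2)^3\cdot2\epsilon^{3/2}=\epsilon^3/2$. Since $g$ is odd, Taylor's formula gives~\eqref{eq:LMexp}.

\section{Realization of a gear by neurons}\label{app:gear}

We prove Lemma~\ref{lem:gear}. Let $de$ be the uniform probability measure on the unit sphere of $\mathbb R^4$. Fourier inversion in polar coordinates gives
\[
\varphi(X)=\int\varphi_e(e\cdot X)\,de\,,\qquad \varphi_e(y)=\mathrm{const}\cdot\re\int_0^\infty\hat\varphi(\lambda e)\,\ee^{\ii\lambda y}\lambda^3\,d\lambda\,.
\]
The family $\varphi_e$ is invariant under~\eqref{eq:rot}. Two integrations by parts show that its first three derivatives are $O((1+|y|)^{-2})$, uniformly in $e$. In particular, $\varphi_e'(y)=\frac12\int\mathrm{sgn}(y-b)\,\varphi_e''(b)\,db$.

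Choose $L\ge4$ with $\sup_e\int_{|b|>L}|\varphi_e''|\le\gamma$, and choose $A$ with $4A>\sup|\varphi_e''|$. Let $\nu$ be the image of the positive measure $K^{-1}(4A-\varphi_e''(b))\mathbf 1_{|b|\le L}\,de\,db$ under $(e,b)\mapsto(Ke,-Kb)$. Then
\[
\nabla H(X)=AX-\int de\int_{-L}^Ldb\;e\,\Big[\sigma\big(K(e\cdot X-b)\big)-\frac12\Big]\big(4A-\varphi_e''(b)\big)\,.
\]
Replacing the square bracket by $\frac12\mathrm{sgn}(e\cdot X-b)$ changes this by $O(1/K)$, uniformly in $X$. The term with $\varphi_e''$ then contributes $\nabla\varphi(X)$ up to an error $\gamma/2$.

The term with $4A$ contributes $-4A\int e\,[e\cdot X]_L\,de$, where $[\,\cdot\,]_L$ denotes clipping to $[-L,L]$. By rotational symmetry and $\int ee^{\mathsf T}de=\frac14\mathbf 1$, it equals $-Ap(|X|)X$ with $0\le p\le1$ and $p=1$ on $[0,L]$. For large $K$ the first bound in~\eqref{eq:approx} follows with $q=A(1-p)$.

Differentiating once more produces the approximate identity $K\sigma'(K\,\cdot)$. Hence $\nabla^2H\to\nabla^2\varphi$ uniformly on $|X|\le3$ as $K\to\infty$. \qed

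\section{Locking of the gears}\label{app:lock}

We prove Lemma~\ref{lem:lock}. Terms containing $x_{k+1}$ are omitted throughout.

(i) The radial derivatives of $\varphi(y,x)$ are bounded by $1$ in $x$ and by $15$ in $y$. Since $q\ge0$, the radial component of $\partial_iV/w_i$ is at least $|x_i|-1.15-2\gamma$. Hence $|x_i|<2$ for all $i\le\min(j+1,k)$, and $q$ vanishes on every pair used below.

We proceed by induction on $i\le j$. Assume $|\tau_i|\le\kappa$ and, if $i\ge1$, $|x_{i-1}-T_{i-1}|\le15\kappa$. In the latter case $\varphi(x_{i-1},x)=-T_i\cdot x$ for $|x|\le2$. By~\eqref{eq:approx},
\begin{equation}\label{eq:local}
\Big|x_i-T_i+\frac1{100}\partial_y\varphi(x_i,x_{i+1})\Big|\le2\kappa\,.
\end{equation}
The last term vanishes for $|x_i|\le\frac14$, so $|x_i|>\frac14$. Let $\Delta_i=\arg(x_i/T_i)$. We have $\big|\tau_i-|x_i|\sin\Delta_i\big|\le2\gamma$, and therefore $|\sin\Delta_i|\le12\kappa$.

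The radial component of~\eqref{eq:local} gives $\big||x_i|-\cos\Delta_i\big|\le0.17$. Thus $\cos\Delta_i>0$, which forces $\cos\Delta_i\ge0.99$ and $|x_i|>\frac12$. Now $\zeta'(|x_i|)=0$, and the radial bound improves to $2\kappa$. Altogether $|x_i-T_i|\le14\kappa$. Finally, \eqref{eq:noether} gives $|\tau_{i+1}|\le\frac12|\tau_i|+\rho_i\le\kappa$, which closes the induction.

(ii) By (i) all gears are locked, and the last recursion gives $|\tau_j|\le2^{-j}u+2\bar\rho$. Let $y_j=(|x_j|-1,\Delta_j)\in[-30u,30u]^2$. By symmetry, $H(x_{j-1},x_j)=\tilde H(|x_{j-1}|,|x_j|,\Delta_j)$. By~\eqref{eq:approx}, the first and second derivatives of $\tilde H(r',r,\Delta)+r\cos\Delta$ are $O(\gamma)$ in this region, with absolute constants.

For $j\ge1$, the radial component of $\partial_jV/w_j$ and the torque $\tau_j$ are therefore $(|x_j|-\cos\Delta_j,\ |x_j|\sin\Delta_j)$ plus an $O(\gamma)$-Lipschitz function of $(y_{j-1},y_j,y_{j+1})$. The first expression has the identity as its Jacobian at $y_j=0$. The pair thus equals $y_j+\Xi_j(y_{j-1},y_j,y_{j+1})$, where $\Xi_j$ is $O(u)$-Lipschitz in the maximum norm. Fix $u$ so that this constant is at most $\frac12$.

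For two admissible configurations let $D_j=\max_{i\ge j}|y_i-\tilde y_i|_\infty$. Then $D_j\le\frac12D_{j-1}+C(\bar\rho+2^{-j})$ for $j\ge1$. Iteration gives $D_k\le C(\bar\rho+k2^{-k})$. \qed

\section{A gear train of logarithmic size}\label{app:size}

We prove Theorem~\ref{thm:size}(ii). By~\eqref{eq:LMexp}, $\alpha:=g(2)-2g(1)\sim\epsilon^3/2$. Let $N=5(k+1)$, where $k$ is minimal with $\alpha2^k\ge10N$. Then $\alpha2^k\le20N$ and $N=(15+o(1))\log_2(1/\epsilon)$.

\subsection{Construction}

Wheel $j\in\{0,\dots,k\}$ consists of the neurons $(j,a)$ with $a\in\mathbb Z_5$, of which $n_j$ are active. The following pairs are called forbidden:
\begin{itemize}
\item $(j,a)$ and $(j,a+2)$;
\item $(0,0)$ and $(0,4)$;
\item $(j-1,b)$ and $(j,a)$, if $a-2b\equiv\pm2$.
\end{itemize}
Let $P(z)$ be $\sum_j(n_j-1)(n_j-2)/2$ plus the number of active forbidden pairs. This is a quadratic polynomial with nonnegative integer values. The energy is
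\[
E=N^3P(z)-2Nz_{0,0}-z_{k,1}-z_{k,0}z_{k,1}\,.
\]
Each neuron has at most eight synapses, and the load is $O(N^3)$. There is a state with $P=0$ and $z_{0,0}=1$, so $\pi(z_{0,0}=0)\le2^N\ee^{-2N+2}\to0$.

\subsection{Motion without penalty}

On $\cZ=\{P=0\}$, each wheel has one active neuron $a$ or two adjacent ones $a,a+1$. We assign it the position $a$ or $a+\frac12$ modulo $5$. Lift the positions successively to real numbers $\theta_j$. This identifies $\cZ$ with the sequences in $\frac12\mathbb Z$ that satisfy
\[
0\le\theta_0\le4\,,\qquad|\theta_j-2\theta_{j-1}|\le1\,,\qquad\theta_j=2\theta_{j-1}\ \text{ if }\theta_{j-1}\notin\mathbb Z\,.
\]
A flip in wheel $j$ within $\cZ$ changes $\theta_j$ by $\pm\frac12$. It leaves $\theta_{j+1}$, and hence all later lifts, unchanged, because their change would be a multiple of $5$ of modulus at most $3$.

The set $\cZ$ is connected, by induction on $k$. The allowed positions of the last wheel form an interval. Moreover, a move of wheel $k-1$ to or from a non-integer position $\theta$ is allowed when $\theta_k=2\theta$.

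For flips within $\cZ$ the penalty does not contribute to the input. Over one forward turn of wheel $k$, the logarithms of the ratios of forward to backward rates sum to $g(2)-2g(1)=\alpha$. The chain restricted to $\cZ$ is therefore reversible for a law
\[
\mu_0(z)\propto\exp\big[\alpha\theta_k/5+g(2N)z_{0,0}+O(1)\big]\,.
\]
If $z_{0,0}=1$, then $\theta_0\le\frac12$ and $\theta_k\le\frac32\,2^k$. On the other hand, there is a state with $\theta_k=4\cdot2^k$. Hence $\mu_0(z_{0,0}=1)\le2^N\ee^{-5N+2N+O(1)}\to0$. We also have $\min\mu_0\ge\ee^{-O(N)}$.

\subsection{Excursions with penalty}

By~\eqref{eq:LMexp}, a flip that changes the energy by $\Delta E$ has rate $\ee^{-\Delta E/2+o(1)}$. Let $\mathcal L$ be the generator, and let $\mathcal L_0$ arise from it by deleting the flips that increase $P$. The deleted rates are at most $\ee^{-N^3/2+N+1}$. The remaining rates are at least $\ee^{-N-1}$, and those that preserve $P$ are at most $\ee^{N+1}$.

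From any state, $\cZ$ can be reached by at most $2N$ flips that do not increase $P$. First reduce every wheel to at most one active neuron. Then treat the wheels in increasing order. If the active neuron conflicts with the active neuron $b$ of the preceding wheel, switch it off. If the wheel is now empty, switch on neuron $2b$, or neuron $0$ in wheel $0$.

Under $\mathcal L_0$, with probability at least $\ee^{-O(N)}$, the next flip occurs within unit time and either follows this path or lowers $P$. Since $P=O(N)$, the chain enters $\cZ$ in expected time at most $\ee^{O(N^2)}$ and then stays there. By the commute time bound for reversible chains, it hits a fixed $z_*\in\cZ$ in further expected time at most $\ee^{O(N)}$.

Let $T$ be this hitting time, let $\phi=z_{0,0}-\langle z_{0,0}\rangle_{\mu_0}$, and put $\Psi(z)=\E_z\int_0^T\phi\,dt$ under $\mathcal L_0$. Then $|\Psi|\le\ee^{O(N^2)}$ and $\mathcal L_0\Psi=-\phi$ away from $z_*$. The equation also holds at $z_*$, because both sides have mean zero under $\mu_0$. Stationarity of $\mu$ now gives
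\[
|\langle\phi\rangle_\mu|=\big|\langle(\mathcal L-\mathcal L_0)\Psi\rangle_\mu\big|\le\ee^{-N^3/2+O(N^2)}\to0\,.
\]
Hence $\langle z_{0,0}\rangle_\mu\to0$. \qed

\end{document}
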